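\documentclass[preprint,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,graphicx}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{con}{Condition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ti}{2\rightarrow\infty}

\begin{document}
\begin{frontmatter}
\title{A short proof of per-node error rates for overlapping communities in multi-layer directed networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Overlapping communities in a multi-layer directed network can be estimated by successive projection on the eigenvectors of two debiased Gram matrices. For $n$ nodes, $L$ layers and sparsity parameter $\rho$, Qing (2024) stated that this method has per-node error $O(\sqrt{\log(n+L)/(\rho^2n^2L)}+1/n)$. We show that the statement is false for a range of densities, whatever estimator is used, and we give a short proof of it everywhere outside that range. The proof establishes a bound valid for all $n$, $L$ and $\rho$, in which the logarithm is multiplied by $1+n\rho$. It consists of one binomial moment generating function, one leave-one-out identity and one variance identity. Apart from textbook facts, the only result quoted is the subadditivity of matrix cumulant generating functions.
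\end{abstract}
\end{frontmatter}

\section{Introduction}
A multi-layer directed network records several kinds of one-way relations on a single set of nodes. A node may divide its outgoing edges among several communities and divide its incoming edges differently. Qing \cite{qing} modeled this by the multi-layer mixed membership stochastic co-block model (multi-layer MM-ScBM) and proposed a spectral estimator, CSPDSoS. The main result of that paper, its Theorem 1, asserts that when $\rho^2n^2L\gg\log(n+L)$, with probability $1-o(\frac1{n+L})$ all membership vectors are estimated with $l_1$ error
\begin{align}\label{claimed}
O\Big(\sqrt{\frac{\log(n+L)}{\rho^2n^2L}}\Big)+O\Big(\frac1n\Big).
\end{align}

The argument in \cite{qing} rests on a lemma that fails (Remark \ref{gap}), and the assertion itself needs a restriction on the density. Other analyses of the same kind of matrix are listed in Table \ref{review}. They use heavier tools, and their stated results do not cover (\ref{claimed}) throughout its range of validity.

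\begin{table}[h!]
\centering
\caption{Analyses of debiased Gram matrices. Results for rectangular matrices are translated to size $n\times nL$.}
\label{review}
\resizebox{\columnwidth}{!}{
\begin{tabular}{llll}
\hline
Work&Row-wise eigenvector bound?&Restrictions include&Main tools\\
\hline
Lei and Lin \cite{leilin}&No&$n\rho=O(1)$, pure nodes&Decoupling of matrix $U$-statistics\\
Ndaoud et al.\ \cite{nst}&No&Two communities, pure nodes&Matrix Bernstein, combinatorial moment bounds\\
Cai et al.\ \cite{cai}&Yes&$\rho^2n^2L\gtrsim\log^2(nL)$&Leave-one-out and leave-two-out\\
Braun \cite{braun}&Yes&$L\gtrsim\log^2n$, $\rho^2nL=o(1)$, pure nodes&Nets and discrepancy, extension of \cite{lihua}\\
This article&Yes&None on $n,L,\rho$&One generating function, leave-one-out\\
\hline
\end{tabular}}
\end{table}

This article makes two contributions.

(1) We give a short, self-contained proof of a per-node bound for CSPDSoS at every density. It yields (\ref{claimed}), for the same algorithm and with the stated probability, whenever $n\rho=O(1)$ or $n\log(n+L)=O(\rho L)$.

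(2) We show that no estimator satisfies (\ref{claimed}) in the remaining range. Thus the unrestricted statement cannot be proved, and our proof covers every sequence $(n,L,\rho)$ for which it is true.

Section \ref{related} discusses earlier work. Sections \ref{model} and \ref{method} recall the model and the algorithm, Section \ref{results} states the results, and Section \ref{conclusion} concludes. All proofs are in \ref{proofs}.

\emph{Notation:} We write $[n]=\{1,\ldots,n\}$, $e_i$ for a standard basis vector, $\mathbf 1$ for the all-ones vector and $M'$ for a transpose. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\|M\|_F$ is the Frobenius norm. The largest $l_1$ and $l_2$ norms of a row of $M$ are $\|M\|_\infty$ and $\|M\|_{\ti}$. Eigenvalues $\lambda_k(M)$ are listed by decreasing absolute value, and leading eigenvectors are orthonormal and follow this order. The semidefinite order is $\preceq$.

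\section{Related work}\label{related}
\subsection{Spectral-based methods}
Lei and Lin \cite{leilin} introduced the debiased sum of squared adjacency matrices for multi-layer block models, and Su et al.\ \cite{su} treated directed layers. Theorem 1 of \cite{leilin} assumes $n\rho=O(1)$, a hypothesis absent from the theorem in \cite{qing}. Placing directed layers side by side turns the debiased sum into a Gram matrix with its diagonal deleted. Eigenvectors of such matrices were studied row by row in \cite{afw,braun,cai}. The bound of Cai et al.\ \cite{cai} already has the three terms that ours has, with a larger logarithmic factor in the first. Braun \cite{braun} reached the sparsity threshold with a single logarithm in order to recover disjoint communities exactly. These two papers are the closest to ours.

\subsection{Overlapping community detection}
The mixed membership block model is due to Airoldi et al.\ \cite{mmsb}. Mao et al.\ \cite{mao} obtained per-node rates for one layer by combining row-wise eigenvector bounds with the stability of the successive projection algorithm (SPA), which was proved by Gillis and Vavasis \cite{gv}. Jin and Ke \cite{jinke} gave single-layer lower bounds of the order of the inverse square root of the average degree. Recently, Park and Arroyo \cite{park} proved upper and lower bounds in a degree-corrected multi-layer model, using an estimator that embeds each layer separately.

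\subsection{Connections to previous work}
Several of our ingredients are known. Applying matrix concentration to rank-one summands with deleted diagonals is the approach of Ndaoud et al.\ \cite{nst}. The leave-one-out comparison comes from Abbe et al.\ \cite{afwz}, and a form of identity (\ref{loo}) appears in \cite[Section 5.2]{braun}. Lemma \ref{spa} is a qualitative version of the theorem of \cite{gv}, and we reprove it with their convexity idea. The lower bound uses Le Cam's two-point method.

The simplification has three sources. First, we do not center the edges before forming the Gram matrix. The summands then have nonnegative entries, and all their moments are bounded by a row sum that can be written down exactly. Second, the same binomial generating function controls the row-wise fluctuations. Averaging over the degrees, instead of bounding their maximum, loses no logarithm and needs neither truncation nor a leave-two-out step. Third, the sample eigenvector equation displays the simplex directly, so population eigenvectors and aligning rotations never enter the proof.

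\section{Model framework: multi-layer MM-ScBM}\label{model}
A \emph{membership matrix} is an $n\times K$ matrix whose rows are probability vectors. A node is \emph{pure} in community $k$ if its row is $e_k'$.

\begin{defin}[\cite{qing}]
Let $\Pi_r$ and $\Pi_c$ be membership matrices, each having a pure node in every community. Let $B_1,\ldots,B_L\in[0,1]^{K\times K}$ and $\rho\in(0,1]$. Under the multi-layer MM-ScBM, the entries of the adjacency matrices $A_1,\ldots,A_L$ are independent, with
\[
A_l(i,j)\sim\mathrm{Bernoulli}(\Omega_l(i,j)),\qquad \Omega_l=\rho\Pi_rB_l\Pi_c'.
\]
\end{defin}
The number $K$ is known. The per-node error of an estimate $\hat\Pi$ of $\Pi$ is
\[
\err(\hat\Pi,\Pi)=\min_{\mathcal P}\max_{i\in[n]}\|e_i'(\hat\Pi-\Pi\mathcal P)\|_1,
\]
where $\mathcal P$ ranges over the $K\times K$ permutation matrices.

\section{Methodology: CSPDSoS}\label{method}
We describe the estimator of $\Pi_r$ from \cite{qing}. Transposing every layer gives the corresponding objects $\tilde S_c$, $S_c$ and $\hat\Pi_c$.

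\subsection{Oracle case}
The population Gram matrix factors as
\begin{align}\label{factor}
\tilde S_r=\sum_{l}\Omega_l\Omega_l'=\rho^2\,\Pi_r\Big(\sum_lB_l\Pi_c'\Pi_cB_l'\Big)\Pi_r'.
\end{align}
When it has rank $K$, its leading eigenvector matrix is $\Pi_rX$ for an invertible $X$. The rows therefore lie in a simplex whose vertices belong to the pure nodes. SPA searches for these vertices in $K$ steps. At each step it projects all rows onto the orthogonal complement of the rows already selected, and selects a row whose projection is longest.

\subsection{Real case}
Given $A_1,\ldots,A_L$ and $K$, CSPDSoS proceeds as follows.
\begin{enumerate}
\item Form $S_r$ by setting the diagonal of $\sum_lA_lA_l'$ to zero. Equivalently, subtract the diagonal matrix of total out-degrees.
\item Compute the matrix $\hat U_r$ of the $K$ leading eigenvectors of $S_r$.
\item Apply SPA to the rows of $\hat U_r$, obtaining indices $\hat{\mathcal I}_r$.
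\item Replace the negative entries of $\hat U_r\hat U_r(\hat{\mathcal I}_r,:)^{-1}$ by zero, and divide each row by its sum to get $\hat\Pi_r$.
\end{enumerate}
A row for which the last step is undefined may be assigned any probability vector.

\section{Main results}\label{results}
The hypotheses of \cite[Theorem 1]{qing} are the following, with their constants merged into one fixed $\gamma\in(0,1]$.
\begin{assum}\label{a1}
$\rho^2n^2L/\log(n+L)\to\infty$.
\end{assum}
\begin{assum}\label{a2}
$\lambda_K(\sum_lB_lB_l')\geq\gamma L$ and $\lambda_K(\sum_lB_l'B_l)\geq\gamma L$.
\end{assum}
\begin{con}\label{c1}
$\lambda_K(\Pi_r'\Pi_r)\geq\gamma n$ and $\lambda_K(\Pi_c'\Pi_c)\geq\gamma n$.
\end{con}
In \cite{qing}, Condition \ref{c1} is written as $K=O(1)$ and $\lambda_K(\Pi'\Pi)=O(n/K)$, and the latter is used as an exact order. Our form includes $K\leq1/\gamma$, because $\tr(\Pi_r'\Pi_r)\leq n$.

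\begin{thm}\label{main}
Under Assumption \ref{a2} and Condition \ref{c1}, there is a constant $C$ depending only on $\gamma$ such that, with probability at least $1-12(n+L)^{-2}$,
\[
\max\{\err(\hat\Pi_r,\Pi_r),\ \err(\hat\Pi_c,\Pi_c)\}\leq C\Bigg(\sqrt{\frac{\log(n+L)}{\rho^2n^2L}}+\sqrt{\frac{\log(n+L)}{\rho nL}}+\frac1n\Bigg).
\]
\end{thm}

The middle term is absent from (\ref{claimed}). It is needed because a node sends at most $\rho nL$ edges on average, and only its outgoing edges carry information about its row of $\Pi_r$. To make this precise, take $n\geq3$, $K=2$ and $B_l=I$ for all $l$. For $t\in[0,1]$, let $\Pi^{(t)}$ have first row $(\frac{1+t}2,\frac{1-t}2)$, with the other rows alternating between $(1,0)$ and $(0,1)$. Let $\PP_t$ be the model with $\Pi_r=\Pi^{(t)}$ and $\Pi_c=\Pi^{(1)}$. Each community has at least $\lfloor(n-1)/2\rfloor\geq n/4$ pure nodes, so Assumption \ref{a2} and Condition \ref{c1} hold with $\gamma=1/4$.

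\begin{thm}\label{lower}
For every $t\in(0,1]$ and every estimator $\hat\Pi$,
\[
\max_{s\in\{0,t\}}\PP_s\big(\err(\hat\Pi,\Pi^{(s)})\geq t/2\big)\geq\tfrac14e^{-\rho nLt^2}.
\]
\end{thm}

Together the two theorems determine exactly when the statement in \cite{qing} holds.

\begin{cor}\label{exact}
Fix a sequence $(n,L,\rho)$ satisfying Assumption \ref{a1}. If
\begin{align}\label{range}
\min\Big\{n\rho,\ \frac{n\log(n+L)}{\rho L}\Big\}=O(1),
\end{align}
then CSPDSoS attains the rate (\ref{claimed}) with probability $1-o(\frac1{n+L})$ for all models satisfying Assumption \ref{a2} and Condition \ref{c1}. If (\ref{range}) fails, no estimator has this property.
\end{cor}

\begin{rem}
For a concrete counterexample, take $L=1$, $\rho=n^{-3/4}$ and $t=n^{-1/8}$. The rate (\ref{claimed}) is $O(n^{-1/4}\sqrt{\log n})$, but under one of the two models the error is at least $n^{-1/8}/2$ with probability at least $1/(4e)$. The proof in \cite{qing} assumes in passing that certain centered sums are bounded, and uses this for the off-diagonal entries of $S_r-\tilde S_r$ and $S_c-\tilde S_c$. Boundedness of these entries does not rescue the rate. Here an entry of $S_r$ or $S_c$ reaches $8$ with probability at most $(n\rho^2)^8=n^{-4}$, so all of them are bounded with probability $1-O(n^{-2})$.
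\end{rem}

\begin{rem}\label{gap}
A new proof is needed even under (\ref{range}). Lemma 2 of \cite{qing} would give $\|S_r-\tilde S_r\|_\infty=o(\rho^2n^2L)$ for $\rho=1/n$ and $L=\lceil\sqrt n\rceil$. For large $n$, however, the entries of $\tilde S_r$ lie in $[0,1/2]$, while those of $S_r$ are integers. Hence every realization satisfies $\|S_r-\tilde S_r\|_\infty\geq\|\tilde S_r\|_\infty\geq\|\tilde S_r\|\geq\gamma^3\rho^2n^2L$, by (\ref{pop}) below.
\end{rem}

\section{Conclusion}\label{conclusion}
The per-node accuracy of CSPDSoS follows from three short lemmas, only one of which is probabilistic. The rate (\ref{claimed}) holds precisely under (\ref{range}), and in general one further term is necessary and sufficient. We have not optimized the dependence on $K$ and $\gamma$. Undirected layers would need an additional argument, since the rows of the concatenated adjacency matrix are then dependent.

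\appendix
\section{Proofs of theoretical results}\label{proofs}
We use Weyl's inequalities, the monotonicity of $\tr\exp$ in the semidefinite order, and the following result \cite[Lemma 3.4]{tropp}. If $Y_0,\ldots,Y_N$ are independent bounded random symmetric matrices of the same size, then
\begin{align}\label{subadd}
\E\tr\exp\Big(\sum_mY_m\Big)\leq\tr\exp\Big(\sum_m\log\E e^{Y_m}\Big).
\end{align}

\subsection{Proof of Theorem \ref{main}}
The hypotheses are invariant under transposing the layers, so we treat $\Pi_r$ and drop the subscript $r$. Constants in $O(\cdot)$ depend only on $\gamma$. Put
\[
\nu=n\rho,\qquad\mu=\rho^2n^2L,\qquad\delta=\sqrt{\frac{(1+\nu)\log(n+L)}{\mu}},\qquad\varepsilon=16\delta+\frac1n.
\]
We must show that the error is $O(\varepsilon)$. Since the error never exceeds $2$, we assume throughout that $\varepsilon$ is below a sufficiently small constant depending on $\gamma$. In particular, $\delta\leq1/2$ and $\varepsilon\leq\gamma^3/3$.

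Let $G=S/\mu$, $\tilde G=\tilde S/\mu$ and $\Delta=G-\tilde G$. The entries of each $\Omega_l$ lie in $[0,\rho]$, and (\ref{factor}) gives $\tilde S\succeq\gamma^2\rho^2nL\,\Pi\Pi'$. Thus $\tilde G$ is positive semidefinite of rank $K$, with
\begin{align}\label{pop}
0\leq\tilde G(i,j)\leq1/n,\qquad\gamma^3\leq\lambda_K(\tilde G)\leq\|\tilde G\|\leq1.
\end{align}
Let $G_i$ be $G$ with row and column $i$ set to zero, and let $V_i$ be the matrix of its $K$ leading eigenvectors, chosen by a fixed measurable rule. Then $V_i$ does not depend on the edges sent by node $i$.

\begin{lem}\label{conc}
With probability at least $1-6(n+L)^{-2}$,
\begin{align}\label{event}
\|\Delta\|\leq\varepsilon\qquad\text{and}\qquad\|e_i'\Delta V_i\|\leq\sqrt K\,\varepsilon\,\|V_i\|_{\ti}\quad\text{for all }i\in[n].
\end{align}
\end{lem}
\begin{proof}
Let $A=[A_1,\ldots,A_L]$, which has $N=nL$ columns. Write $p_{im}=\E A_{im}\leq\rho$, $\xi_{im}=A_{im}-p_{im}$ and $d_{im}=\sum_{j\neq i}A_{jm}$. Each $d_{im}$ is stochastically dominated by $D\sim\mathrm{Binomial}(n,\rho)$. The matrix $\tilde S-\E S$ is diagonal with entries in $[0,\mu/n]$. This accounts for the term $1/n$ in $\varepsilon$, and it remains to study $S-\E S$.

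\emph{The generating function.} The function $\phi(x)=e^x-1-x$ is convex and increasing on $[0,\infty)$, and $\phi(x)\leq x^2$ on $[0,1]$. Set $\theta=\delta/(1+\nu)$ and $g=\rho\,\E\phi(\theta D)$. Since $\E e^{\theta D}\leq e^{\nu(e^\theta-1)}$ and $\nu(e^\theta-1)\leq2\nu\theta\leq1$,
\[
Ng\leq N\rho\,\big[\phi(\nu(e^\theta-1))+\nu\phi(\theta)\big]\leq4N\rho\nu(1+\nu)\theta^2=4\log(n+L).
\]
Also $\theta\delta\mu=\log(n+L)$. Markov's inequality therefore gives, for any random variable $T$,
\begin{align}\label{markov}
\E e^{\pm\theta T}\leq e^{Ng}\quad\Longrightarrow\quad\PP(|T|>8\delta\mu)\leq2(n+L)^{-4}.
\end{align}

\emph{The spectral norm.} We have $S=\sum_mH_m$, where $H_m=aa'-\mathrm{diag}(a)$ and $a$ is column $m$ of $A$. If $d=\mathbf1'a$, then $H_m\mathbf1=H_ma=(d-1)a$, so
\[
H_m^k\mathbf1=(d-1)^ka\qquad(k\geq1).
\]
Hence the $i$-th row sum of $\E H_m^k$ is $p_{im}\E d_{im}^k\leq\rho\,\E D^k$. This matrix is symmetric with nonnegative entries, so $\|\E H_m^k\|\leq\rho\,\E D^k$. Summing the exponential series gives, for $s=\pm\theta$,
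\[
\log\E e^{sH_m}\preceq\E e^{sH_m}-I\preceq s\,\E H_m+gI.
\]
Apply (\ref{subadd}) with $Y_0=-s\,\E S$ and $Y_m=sH_m$ to obtain $\E\tr e^{s(S-\E S)}\leq ne^{Ng}$. As in (\ref{markov}), $\|S-\E S\|\leq8\delta\mu$ except with probability at most $2n(n+L)^{-4}$.

\emph{One row.} Let $w\in[-1,1]^n$ be a function of the rows of $A$ other than row $i$. Then
\begin{align}\label{split}
e_i'(S-\E S)w=T+\frac1n\sum_{j\neq i}w_jT_{ij},\qquad T=\sum_m\xi_{im}\sum_{j\neq i}A_{jm}w_j,\qquad T_{ij}=n\sum_mp_{im}\xi_{jm}.
\end{align}
Since $|\E\xi_{im}^k|\leq\rho$ for $k\geq2$, we have $\E e^{x\xi_{im}}\leq1+\rho\phi(|x|)$ for all real $x$. The coefficient of $\xi_{im}$ in $T$ has absolute value at most $d_{im}$. Integrate first over row $i$, and then use the independence of $d_{i1},\ldots,d_{iN}$:
\[
\E e^{\pm\theta T}\leq\E\prod_m\big(1+\rho\phi(\theta d_{im})\big)\leq(1+g)^N\leq e^{Ng}.
\]
Likewise $\E e^{\pm\theta T_{ij}}\leq(1+\rho\phi(\theta\nu))^N\leq e^{Ng}$, by Jensen's inequality. So (\ref{markov}) applies to $T$ and to each $T_{ij}$. Outside their exceptional events, $|e_i'(S-\E S)w|\leq16\delta\mu$.

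Use this for every $i$, with $w$ ranging over the columns of $V_i/\|V_i\|_{\ti}$. The total failure probability is at most $(2n+2nK+2n^2)(n+L)^{-4}\leq6(n+L)^{-2}$.
\end{proof}

The rest of the proof is deterministic.

\begin{lem}\label{simplex}
If (\ref{event}) holds, then $\sqrt n\,\hat U=\Pi X+Z$, where $\|Z\|_{\ti}=O(\varepsilon)$ and the singular values of the $K\times K$ matrix $X$ lie in $[1/2,\,2/\sqrt\gamma]$.
\end{lem}
\begin{proof}
Put $\beta=\|\hat U\|_{\ti}$. By Weyl's inequalities, the $K$ leading eigenvalues of $G$ lie in $[2\gamma^3/3,2]$. The matrix $G_i$ is within $\varepsilon$ of a matrix of rank at most $K$, namely $\tilde G$ with row and column $i$ set to zero. So the non-leading eigenvalues of $G_i$ have absolute value at most $\varepsilon\leq\gamma^3/3$.

Let $u$ be a column of $\hat U$, with eigenvalue $\lambda$. Because $G(i,i)=0$, we have $G-G_i=e_ie_i'G+Ge_ie_i'$, and hence
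\begin{align}\label{loo}
(\lambda I-G_i)u=u_i\,(\lambda e_i+Ge_i).
\end{align}
The right side has norm at most $4|u_i|$. The projection $I-V_iV_i'$ commutes with $G_i$, and on its range the eigenvalues of $\lambda I-G_i$ are at least $\gamma^3/3$. Thus $\|(I-V_iV_i')u\|\leq12\gamma^{-3}|u_i|$. Summing squares over the columns,
\[
\|(I-\hat U\hat U')V_i\|_F=\|(I-V_iV_i')\hat U\|_F=O(\beta),
\]
where the two norms agree because both have square $K-\|V_i'\hat U\|_F^2$. The bound on the first norm gives $\|V_i\|_{\ti}=O(\beta)$. The bound on the second, together with (\ref{event}), then gives
\[
\|e_i'\Delta\hat U\|\leq\|e_i'\Delta V_i\|+\|\Delta\|\,\|(I-V_iV_i')\hat U\|_F=O(\varepsilon\beta).
\]

Now write the eigenvector equation $G\hat U=\hat U\Lambda$ as
\[
\hat U=\tilde G\hat U\Lambda^{-1}+\Delta\hat U\Lambda^{-1}.
\]
By (\ref{pop}), the rows of $\tilde G$ have norm at most $n^{-1/2}$. Hence $\beta\leq O(n^{-1/2})+O(\varepsilon\beta)$, and so $\beta=O(n^{-1/2})$. After multiplication by $\sqrt n$, the first term has the form $\Pi X$ by (\ref{factor}), and the second is a matrix $Z$ with $\|Z\|_{\ti}=O(\varepsilon)$. Finally, $\|Z\|=O(\varepsilon\sqrt n)$, so the singular values of $\Pi X$ are $\sqrt n(1+O(\varepsilon))$. Those of $\Pi$ lie in $[\sqrt{\gamma n},\sqrt n]$, which proves the claim about $X$.
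\end{proof}

\begin{lem}\label{spa}
Let $M=\Pi X+Z$ with $X$ and $Z$ as in Lemma \ref{simplex}, and let SPA select the indices $\hat{\mathcal I}$ from $M$. Then $\|MM(\hat{\mathcal I},:)^{-1}-\Pi\mathcal P\|_{\ti}=O(\varepsilon)$ for some permutation matrix $\mathcal P$.
\end{lem}
\begin{proof}
We show by induction on $k\leq K$ that, after relabeling the communities and changing each row of $X$ and $Z$ by $O(\varepsilon)$, we have $M=\Pi X+Z$ with the first $k$ rows of $X$ equal to the first $k$ selected rows of $M$. There are at most $1/\gamma$ steps, so the singular values of $X$ stay between $1/4$ and $O(1)$. The case $k=0$ is trivial.

Suppose the claim holds for some $k<K$. Let $y_a$ be the projection of row $a$ of $X$ onto the orthogonal complement of the first $k$ rows. Then $y_a=0$ for $a\leq k$. If $b>k$ and $a\neq b$, both $y_b$ and $y_b-y_a$ are combinations of the rows of $X$ in which row $b$ has coefficient $1$. Both therefore have norm at least $1/4$. In particular, $h=\max_a\|y_a\|^2\geq1/16$.

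The projection of row $j$ of $M$ has squared norm $\|\sum_a\Pi(j,a)y_a\|^2+O(\varepsilon)$. Let $\pi$ be the membership vector of the next selected node. Comparing this node with a pure node of a community that attains $h$, and using the variance identity, we get
\[
\sum_a\pi_a\big(h-\|y_a\|^2\big)+\sum_{a<b}\pi_a\pi_b\|y_a-y_b\|^2=h-\Big\|\sum_a\pi_ay_a\Big\|^2=O(\varepsilon).
\]
Every term on the left is nonnegative. Choose $b$ with $\pi_b\geq1/K$. If $b\leq k$, the first sum is at least $1/(16K)$, which is impossible for small $\varepsilon$. So $b>k$, and the second sum is at least $(1-\pi_b)/(16K)$. Thus $1-\pi_b=O(\varepsilon)$, and the selected row of $M$ is within $O(\varepsilon)$ of row $b$ of $X$. Replace that row of $X$ by the selected row, absorb the change in $Z$, and relabel $b$ as $k+1$. This completes the induction.

At $k=K$ we have $X=M(\hat{\mathcal I},:)$ and $MX^{-1}=\Pi+ZX^{-1}$, with $\|X^{-1}\|\leq4$.
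\end{proof}

To finish the proof of Theorem \ref{main}, apply Lemma \ref{spa} to $M=\sqrt n\,\hat U$ on the event (\ref{event}). The factor $\sqrt n$ affects neither SPA nor $MM(\hat{\mathcal I},:)^{-1}$. So each row of $\hat U\hat U(\hat{\mathcal I},:)^{-1}$ is within $O(\varepsilon)$ in $l_1$ of the corresponding row $\pi$ of $\Pi\mathcal P$. Its positive part $y$ is at least as close to $\pi$, and in particular is nonzero. Normalizing moves $y$ by $|1-\|y\|_1|\leq\|y-\pi\|_1$. Hence $\err(\hat\Pi,\Pi)=O(\varepsilon)$, and a union bound over the row and column estimates proves the theorem.\qed

\subsection{Proof of Theorem \ref{lower}}
The two models differ only in the $nL$ possible edges sent by node $1$. These have means $\rho/2$ under $\PP_0$ and $\rho(1\pm t)/2$ under $\PP_t$. The likelihood ratio $R=d\PP_t/d\PP_0$ therefore satisfies
\[
\E_0R^2=\Big(1+\frac{\rho t^2}{2-\rho}\Big)^{nL}\leq e^{\rho nLt^2}.
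\]
Let $q$ be the maximum in the statement, and let $F$ be the event $\err(\hat\Pi,\Pi^{(t)})<t/2$. Under any labelings, the first rows of $\Pi^{(0)}$ and $\Pi^{(t)}$ are at $l_1$ distance $t$. So $F$ implies $\err(\hat\Pi,\Pi^{(0)})\geq t/2$, and $\PP_0(F)\leq q$. By the Cauchy--Schwarz inequality,
\[
(1-q)^2\leq\PP_t(F)^2\leq\PP_0(F)\,\E_0R^2\leq q\,e^{\rho nLt^2}.
\]
This proves the claim when $q\leq1/2$, and the claim is trivial otherwise.\qed

\subsection{Proof of Corollary \ref{exact}}
Denote the three terms in Theorem \ref{main}, in order, by $t_1,t_2,t_3$. Then $(t_2/t_1)^2=n\rho$ and $(t_2/t_3)^2=n\log(n+L)/(\rho L)$. So (\ref{range}) is equivalent to $t_2=O(t_1+t_3)$. Assumption \ref{a1} forces $n+L\to\infty$, and the first assertion follows from Theorem \ref{main}.

If (\ref{range}) fails, pass to a subsequence on which $t_2/(t_1+t_3)\to\infty$. There $n\rho\to\infty$, so $t_3\to0$, while $t_1\to0$ by Assumption \ref{a1}. Hence $t=\min\{1,t_2\}$ also satisfies $t/(t_1+t_3)\to\infty$. By Theorem \ref{lower}, any estimator has error at least $t/2$ with probability at least $\frac1{4(n+L)}$ under one of $\PP_0$ and $\PP_t$. This rules out the rate (\ref{claimed}) with probability $1-o(\frac1{n+L})$.\qed

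\end{document}
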